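# A Gauss–Markov theorem for score matching

Claude

*Autonomous unpublished manuscript*

**Abstract**

In an exponential family, score matching gives an estimator in closed form because its objective function is quadratic in the log-density. Ratio matching, its counterpart for binary data, does not. We determine what methods with this property can achieve. First, every proper scoring rule that is quadratic in the log-density is shown to be weighted score matching, with no assumption of locality. Second, we find the exact local asymptotic minimax risk of the much larger class of estimators that are linear in the log-density and arbitrary in the data. This is done on any sample space, for models containing a random gaussian term. The optimal variance lies between two explicit matrices, the upper one being the variance of score matching. They coincide for gaussian families, and their ratio tends to one as the random term becomes rugged. Third, on $n$ binary variables, a linear estimator needs $2^{n-o(n)}$ observations to estimate even one parameter consistently over all bounded log-densities, while the error of ratio matching does not grow with $n$.

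*Key words:* Statistical estimation, non-normalized models, score matching, ratio matching, minimax risk

## 1 Introduction

Consider a sample $\mathbf x(1),\dots,\mathbf x(T)$ from a model on a domain $D$ whose pdf is proportional to $q$, where

$$\log q(\boldsymbol\xi;\boldsymbol\theta)=\boldsymbol\theta^TF(\boldsymbol\xi)+f(\boldsymbol\xi).\tag{1}$$

The statistics $F=(F_1,\dots,F_m)$ are known. So is the function $f$, which we call the *offset*; it collects the terms whose coefficients are not being estimated. The normalization constant is typically intractable.

Score matching [1] avoids that constant. Write $\boldsymbol\psi=\nabla_{\boldsymbol\xi}\log q$. With a weight matrix $\Omega(\boldsymbol\xi)$, the method minimizes the sample average of

$$\operatorname{div}(\Omega\boldsymbol\psi)+\tfrac12\boldsymbol\psi^T\Omega\boldsymbol\psi .\tag{2}$$

In the original version $\Omega$ is the identity. Hyvärinen [2] introduced the weight $\Omega=\operatorname{diag}(\xi_i^2)$ for non-negative data, and observed that (2) is quadratic in $\boldsymbol\theta$, so that one matrix inversion gives the estimate. For binary data he proposed ratio matching, which minimizes the sample average of

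$$\sum_{i=1}^n\big(1+q(\boldsymbol\xi)/q(\boldsymbol\xi_{-i})\big)^{-2},\tag{3}$$

where $\boldsymbol\xi_{-i}$ is $\boldsymbol\xi$ with its $i$-th sign flipped. This has to be minimized numerically. It is then natural to ask whether other closed forms exist, whether any of them is better, and whether there is one for binary data.

To pose these questions, note that the Hessian in $\boldsymbol\theta$ of an objective function quadratic in $\log q$ does not involve $f$. The minimizer is therefore affine in $f$. We call an estimator **linear** if, for each fixed sample, it is an affine function of the offset. Its dependence on the sample and on $F$ is arbitrary, and so is its computational cost. The class contains weighted score matching [3,4], denoising score matching [5], minimum kernel Stein discrepancy estimators [6], and least-squares fits of $\log q$ or of its differences to any density estimate.

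Earlier classifications of proper scoring rules [7,8,9] assume that the rule is local. Earlier efficiency results [10,11,12] concern estimators built from Stein's identity, and give no lower bound outside that class. A quadratic objective function for discrete data was proposed in [13], at the price of estimating the probabilities themselves. The results of [14,15] address a different restriction, namely efficient computation from low-order moments. We know of no previous lower bound for all linear estimators.

Our proofs borrow several ideas. Robins and Ritov [16] showed that an estimator which fails to use a known but complicated nuisance function can suffer from the curse of dimensionality. Projecting the score on a linear space of estimating functions is classical [17]. Tangent vectors and Sobolev energies for a general measure were developed in [18], and we use moment-matching priors as in [19].

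In Section 2 we prove that (2) is the only quadratic proper scoring rule. Section 3 contains the main result, the exact information bound for linear estimators, and compares it with score matching. In Section 4 we determine the sample size that linear estimators need for binary data.

## 2 Uniqueness of score matching

Fix a strictly positive pdf $p$ on $D$ and consider the models $q=pe^h$, $h\in\mathcal E$, in two cases:

(a) $D$ is open in $\mathbb R^n$, $p$ is smooth, and $\mathcal E=C_c^\infty(D)$.

(b) $D$ is countable, and $\mathcal E$ consists of the finitely supported functions.

A *quadratic scoring rule* is an expression

$$S(\cdot,h)=S_0+S_1(h)+\tfrac12S_2(h,h),$$

where $S_1$ is linear, $S_2$ is symmetric and bilinear, and all three terms are $p$-integrable functions on $D$. It is *proper* if, for every $h$, its expectation under the pdf proportional to $pe^h$ is minimized at $h$. We assume no continuity in $h$, and $S(\boldsymbol\xi,h)$ may depend on the values of $h$ anywhere in $D$. The following theorem is proven in Appendix A.

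**Theorem 1** *Let $S$ be a proper quadratic scoring rule. In case (a), there is a locally integrable field $\Omega$ of symmetric positive semidefinite matrices such that, for every $h$, almost everywhere,*

$$S(\cdot,h)=S_0+p^{-1}\operatorname{div}(p\,\Omega\nabla h)+\tfrac12\nabla h^T\Omega\nabla h,\tag{4}$$

*with the divergence taken in the sense of distributions. In case (b), $S(\cdot,h)=S_0$ for every $h$.*

Substituting $\boldsymbol\psi=\nabla\log p+\nabla h$ shows that (4) equals (2) up to a term free of $h$. Thus locality, and the use of exactly two derivatives, are consequences of the closed form.

Theorem 1 covers only sample averages that are exactly proper. It leaves room for methods that use the observations jointly or accept some bias. The next two sections allow both.

## 3 Optimal linear estimation

### 3.1 Construction and analysis of the information bound

Linearity is no restriction if only one offset is considered, since that offset could be built into the estimator. The relevant situation is a general-purpose method applied to a high-dimensional model, whose offset is known but too complicated to be learned from the sample. We model this as follows.

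An observation is a pair $(\mathbf x,z)$. The part $\mathbf x$ enters $F$ and lies in an arbitrary standard Borel space $D$ with a $\sigma$-finite measure $\mu$. The label $z\in\{1,\dots,N\}$ stands for the remaining coordinates, so $N$ is exponential in their number. We assume $N/T^2\to\infty$. The sample is i.i.d. with pdf proportional to

$$\exp\big(\boldsymbol\theta^TF(\mathbf x)+f(\mathbf x,z)\big),\qquad f(\mathbf x,z)=\langle w_z,\kappa(\mathbf x)\rangle .\tag{5}$$

Here $\kappa:D\to\ell^2$ is measurable with constant norm $\sigma>0$. The sequences $w_1,\dots,w_N$ are drawn once, independently, from a law $G$, and the resulting $f$ is given to the estimator.

The reference law $G_0$ has independent standard normal coordinates. Under it, each $f(\cdot,z)$ is a gaussian field with covariance $\langle\kappa(\mathbf x),\kappa(\mathbf x')\rangle$. For $b\in\ell^2$, the symbol $\langle w,b\rangle$ denotes the almost surely convergent series. Each component of a linear estimator has the form

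$$b_0+\sum_{z=1}^N\langle w_z,b_z\rangle,\tag{6}$$

where $b_0\in\mathbb R$ and $b_z\in\ell^2$ are arbitrary measurable functions of the sample. This includes values, derivatives and integrals of $f$, at observed and unobserved points.

Let $\boldsymbol\theta_0$ be an interior parameter of the *base family* $p_{\boldsymbol\theta}\propto e^{\boldsymbol\theta^TF}\mu$. Expectations of functions of $\mathbf x$ are taken under $p=p_{\boldsymbol\theta_0}$, and $\mathbf C=\operatorname{Cov}F$ is assumed invertible.

A general-purpose method should not rely on the offset being exactly gaussian. We therefore take the worst case over the shrinking neighbourhoods

$$\mathcal N_T(R)=\Big\{(\boldsymbol\theta,G):\ \|\boldsymbol\theta-\boldsymbol\theta_0\|\le R/\sqrt T,\ \ \sup|dG/dG_0-1|\le R/\sqrt T\Big\}.$$

For a vector $\mathbf c\neq\mathbf 0$ and a bounded, continuous, non-decreasing loss $\rho\ge0$, the local minimax risk is

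$$\mathcal R=\lim_{R\to\infty}\liminf_{T\to\infty}\sup_{\mathcal N_T(R)}E_{\boldsymbol\theta,G}\,\rho\big(\sqrt T\,|\mathbf c^T(\hat{\boldsymbol\theta}-\boldsymbol\theta)|\big),$$

where the expectation is over both the offset and the sample. We say that an estimator has *asymptotic variance* $\mathbf V$ if $\sqrt T(\hat{\boldsymbol\theta}-\boldsymbol\theta)$ converges in law to $N(\mathbf 0,\mathbf V)$ along every sequence in $\mathcal N_T(R)$, for every $R$.

Define the *linear information* $\mathcal I$ by

$$\mathbf a^T\mathcal I\mathbf a=\inf_\varphi E\Big\{\big(\mathbf a^TF(\mathbf x)-\varphi(\kappa(\mathbf x))\big)^2+\|\nabla\varphi(\kappa(\mathbf x))\|^2\Big\}.\tag{7}$$

The infimum is over bounded $C^1$ functions on $\ell^2$ with bounded gradient. It is a squared distance to a linear subspace, so it is indeed a quadratic form in $\mathbf a$. Our main theorem, proven in Appendix B, says that $\mathcal I$ takes the place of the Fisher information.

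**Theorem 2** *Let $V=\sup_{\mathbf c^T\mathbf a\ne0}(\mathbf c^T\mathbf a)^2/\mathbf a^T\mathcal I\mathbf a$, which equals $\mathbf c^T\mathcal I^{-1}\mathbf c$ when $\mathcal I$ is invertible. Every sequence of linear estimators satisfies*

$$\mathcal R\ge E\,\rho(\sqrt V\,|\zeta|),\qquad \zeta\sim N(0,1),$$

*where the right-hand side means $\sup\rho$ if $V=\infty$. If $\mathcal I$ is invertible, a linear estimator constructed for the given $\boldsymbol\theta_0$ has asymptotic variance $\mathcal I^{-1}$ and so attains the bound.*

No unbiasedness or regularity is required of the estimator, and no differentiable structure is assumed on $D$. The gradient in (7) comes from linearity alone. For example, if $D$ is finite and $\kappa$ is injective, $\varphi$ can equal the constant $\mathbf a^TF(\mathbf x)$ near each point $\kappa(\mathbf x)$. Then $\mathcal I=0$, and no linear estimator attains the rate $T^{-1/2}$.

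### 3.2 Comparison with score matching

Now let $D$ be open in $\mathbb R^n$, let $\mu$ have a smooth positive density, and let $F$ be smooth. Assume that $\kappa$ is a smooth embedding and that the Riemannian metric

$$\Sigma_{ij}(\mathbf x)=\langle\partial_i\kappa(\mathbf x),\partial_j\kappa(\mathbf x)\rangle$$

is complete. This matrix is the covariance of the gradient of the offset. With $p$ denoting the Lebesgue density, put

$$Lu=p^{-1}\operatorname{div}(p\,\Sigma^{-1}\nabla u),\qquad A_{jk}=E\{\nabla F_j^T\Sigma^{-1}\nabla F_k\},\qquad B_{jk}=E\{LF_j\,LF_k\}.$$

Assume that $\mathbf A$ and $\mathbf B$ are finite and that $\mathbf A$ is invertible. Then $\mathbf V_0=\mathbf A^{-1}\mathbf B\mathbf A^{-1}$ is the usual asymptotic variance of score matching with weight $\Sigma^{-1}$ in the base family.

**Theorem 3** *Under these assumptions,*

$$\mathbf a^T\mathcal I\mathbf a=\inf_{u\in C^1(D)}E\big\{(\mathbf a^TF-u)^2+\nabla u^T\Sigma^{-1}\nabla u\big\}.\tag{8}$$

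*Score matching in the variable $\mathbf x$, with $\Omega=\Sigma^{-1}$, has asymptotic variance $\mathbf A^{-1}+\mathbf V_0$ in model (5). Moreover, $\mathcal I$ is invertible and*

$$\mathbf A^{-1}+\mathbf C^{-1}\ \preceq\ \mathcal I^{-1}\ \preceq\ \mathbf A^{-1}+\mathbf V_0 .\tag{9}$$

For a proof, see Appendix C. The matrix $\mathbf C^{-1}$ is the Cramér–Rao bound of the base family. By (9), every linear estimator pays at least $\mathbf A^{-1}$ on top of it, where $\mathbf A$ is the matrix that score matching inverts.

In particular, suppose that $F$ varies only across a region of low probability, as when it determines the relative weights of two separated modes. Then $\mathbf A$ is small. The inefficiency of score matching in this situation [10] is therefore shared, in model (5), by all linear estimators.

### 3.3 Examples: real, non-negative and non-differentiable models

*Real data.* Let $D=\mathbb R^n$ and give the offset the translation-invariant covariance

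$$\sigma^2\exp\big(-\lambda\|\mathbf x-\mathbf x'\|^2/2\sigma^2\big).\tag{10}$$

Then $\Sigma$ is $\lambda$ times the identity, and the estimator of Theorem 3 is the original one of [1]. The matrix $\mathbf A^{-1}$ is proportional to $\lambda$, whereas $\mathbf C$ and $\mathbf V_0$ do not depend on $\lambda$. So in every family covered by Theorem 3, score matching is within a factor $1+O(1/\lambda)$ of the best linear estimator.

If the base family is gaussian with unknown mean and precision, score matching coincides there with maximum likelihood [1]. Hence $\mathbf V_0=\mathbf C^{-1}$, and score matching is exactly optimal among linear estimators for every $\lambda$.

*Non-negative data.* Let $D=\mathbb R^n_+$ and replace each $x_i$ in (10) by $\log x_i$. The law of the offset is now invariant under rescaling of the coordinates, and $\Sigma^{-1}=\lambda^{-1}\operatorname{diag}(x_i^2)$. This is the weight proposed in [2]. The same optimality statements hold for it, with the log-normal family in place of the gaussian one.

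*Non-differentiable offsets.* The covariance $\exp(-\|\mathbf x-\mathbf x'\|)$ is a mixture of the kernels $\exp(-s\|\mathbf x-\mathbf x'\|^2/2)$, and the mixing law has infinite mean. Truncating the mixture splits $\kappa$ into two orthogonal parts. The first is a smooth embedding with metric $\lambda$ times the identity, where $\lambda$ can be made arbitrarily large. Letting $\varphi$ depend on that part only gives $\mathcal I=O(1/\lambda)$, hence $\mathcal I=0$. Continuity of the pdf is thus not enough for a closed form with the parametric rate.

## 4 Closed-form estimation of binary models

For discrete data, Theorem 2 excludes the parametric rate. The actual obstruction is much stronger. Let $\theta$ be a scalar, and measure the error in model (1) by

$$\operatorname{err}(\hat\theta)=\sup\big\{E_{\theta,f}|\hat\theta-\theta| :\ |\theta|\le1,\ \max|f|\le1\big\}.$$

The offset is now deterministic and there are no labels. The following theorem, in which $c,C>0$ denote absolute constants, is proven in Appendix D.

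**Theorem 4** *(i) Let $D$ be finite, let $|F|\le1$, and let $r\ge1$ be an integer with $T^{r+1}\le(|D|/3)^r$. Then every linear estimator has $\operatorname{err}(\hat\theta)\ge e^{-Cr}$. For estimators that are polynomials of degree $d$ in $f$, the error is at least a positive constant depending only on $r$ and $d$.*

*(ii) Let $D=\{-1,+1\}^n$, $F(\boldsymbol\xi)=\xi_1$ and $T=\lfloor2^{(1-\delta)n}\rfloor$, where $0<\delta<1$. For all sufficiently large $n$,*

$$e^{-C/\delta}\le\inf_{\hat\theta\ \mathrm{linear}}\operatorname{err}(\hat\theta)\le Ce^{-c/\delta}.$$

*(iii) In the model of (ii), ratio matching over $[-1,1]$ has $\operatorname{err}(\hat\theta)\le C/\sqrt T$ for all $n$ and $T$.*

The error of a linear estimator can therefore tend to zero only if $T\ge2^{n-o(n)}$, which is nearly the size of the sample space. A general-purpose quadratic objective function for binary data, such as that of [13], cannot escape this cost by using a better density estimate. The nonlinearity in (3) is necessary, and no polynomial in $\log q$ of fixed degree can replace it.

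## 5 Conclusion

We showed that weighted score matching is the only proper scoring rule that is quadratic in the log-density. We then found the exact information available to linear estimators. The two weights used in [1,2] are asymptotically optimal for rugged translation-invariant and scale-invariant offsets, respectively. Finally, for binary data, linear estimators need almost as many observations as there are states.

The lower bounds concern methods that accept a rich class of offsets. They do not apply to a method that first fits a narrow class of models, such as pairwise interactions, or to one whose weights depend on the offset.

## A Proof of Theorem 1

Let $E$ denote expectation under $p$. The first- and second-order conditions for propriety state that, for all $h,g\in\mathcal E$,

$$E\{e^h(S_1(g)+S_2(h,g))\}=0,\qquad E\{e^hS_2(g,g)\}\ge0.\tag{A.1}$$

Fix $g$ and $\mathbf h=(h_1,\dots,h_k)\in\mathcal E^k$. We claim that for every $\Phi\in C^1(\mathbb R^k)$,

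$$E\Big\{\Phi(\mathbf h)S_1(g)+\sum_j\partial_j\Phi(\mathbf h)\,S_2(h_j,g)\Big\}=0.\tag{A.2}$$

For $\Phi(\mathbf u)=e^{\mathbf t^T\mathbf u}$ this is (A.1) with $h=\mathbf t^T\mathbf h$. Differentiating in $\mathbf t$ at zero gives it for polynomials. Since $\mathbf h$ is bounded and polynomials are dense in $C^1$ on a box, the claim follows.

*Case (a).* Let $U$ be an open ball with closure in $D$, and choose $y_i\in\mathcal E$ equal to $\xi_i$ on $U$. Take $h\in\mathcal E$, extended by zero to $\mathbb R^n$. Take $r,r'\in C_c^\infty(U)$ with $r'=1$ on the support of $r$. Apply (A.2) to the functions $(r,r',h,\mathbf y)$ with

$$\Phi(s,s',v,\mathbf u)=ss'\,(v-h(\mathbf u)).$$

After substitution, the last factor vanishes on $U$ and the first two vanish outside $U$. Hence $\Phi$ and its derivatives in $s$ and $s'$ vanish everywhere, and there remains

$$E\Big\{r\Big(S_2(h,g)-\sum_i\partial_ih\,S_2(y_i,g)\Big)\Big\}=0.$$

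As $r$ is arbitrary, the inner bracket vanishes almost everywhere on $U$. By symmetry the same holds in the second argument. Therefore $S_2(h,g)=\nabla h^T\Omega\nabla g$ on $U$, where $\Omega_{ij}=S_2(y_i,y_j)$. This identity also shows that the definitions of $\Omega$ on overlapping balls agree.

Next, (A.2) with $\Phi(v)=v$ gives $E\{hS_1(g)+\nabla h^T\Omega\nabla g\}=0$ for all $h$. This says that $pS_1(g)=\operatorname{div}(p\,\Omega\nabla g)$. Finally, take $e^h=1+tr$ with $r\ge0$ in the inequality in (A.1), and let $t\to\infty$. This gives $S_2(g,g)\ge0$ almost everywhere, so $\Omega$ is positive semidefinite.

*Case (b).* Let $h$ be the indicator of a point and $r\in\mathcal E$. Apply (A.2) to $(r,h)$ with $\Phi(s,v)=sv(1-v)$. This gives $E\{r(1-2h)S_2(h,g)\}=0$ for every $r$. Since $1-2h$ never vanishes and the indicators span $\mathcal E$, we get $S_2=0$. Then $\Phi(v)=v$ gives $S_1=0$. ∎

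## B Proof of Theorem 2

### B.1 Reduction to independent pairs

Let $P_{\boldsymbol\theta,G}$ be the law of $(\mathbf x,w)$ proportional to

$$\exp\big(\boldsymbol\theta^TF(\mathbf x)+\langle w,\kappa(\mathbf x)\rangle\big)\,\mu(d\mathbf x)\,G(dw).$$

Define the *ideal model* as follows. The labels $z(1),\dots,z(T)$ are drawn uniformly without replacement, the pairs $(\mathbf x(t),w_{z(t)})$ are i.i.d. from $P_{\boldsymbol\theta,G}$, and the other $w_z$ are i.i.d. from $G$.

Let $Y_z$ be $\int e^{\boldsymbol\theta^TF+f(\cdot,z)}d\mu$ divided by its expectation. In model (5), the $Y_z$ are i.i.d. with mean one. By Jensen's inequality, their second moments are bounded uniformly on $\mathcal N_T(R)$ for large $T$.

The likelihood ratio of the ideal model to model (5) is

$$\mathbf 1\{\text{labels distinct}\}\ \frac{(\sum_zY_z)^T}{N(N-1)\cdots(N-T+1)}.$$

We have $\sum_zY_z=N(1+O_P(N^{-1/2}))$. Given the offset, the probability of a repeated label is at most $T^2\sum_zY_z^2/(\sum_zY_z)^2=O_P(T^2/N)$. So the ratio tends to one in probability, and the total variation distance tends to zero uniformly on $\mathcal N_T(R)$. As $\rho$ is bounded, we may work in the ideal model.

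Write $P_0=P_{\boldsymbol\theta_0,G_0}$, with expectation $E_0$. Since $\|\kappa\|$ is constant, completing the square shows that under $P_0$,

$$\mathbf x\sim p,\qquad w=\kappa(\mathbf x)+\eta,\qquad \eta\sim G_0\ \text{ independent of }\mathbf x .$$

### B.2 Approximation by trigonometric polynomials

A *trigonometric polynomial* means a finite combination of sines and cosines of linear forms in finitely many coordinates. If $g$ is one, so is $\varphi(h)=Eg(h+\eta)$, and every trigonometric polynomial $\varphi$ arises in this way. Gaussian partial integration gives

$$E\{\langle\eta,b\rangle\,g(h+\eta)\}=\langle b,\nabla\varphi(h)\rangle .\tag{B.1}$$

The infimum in (7) is unchanged if we restrict it to trigonometric polynomials with $\varphi(0)=0$ and $\nabla\varphi(0)=0$. To see this, modify an admissible $\varphi$ in four steps.

1. Multiply it by a smooth cutoff in $\|h\|^2$ that is zero near $0$ and one near $\sigma^2$. This does not change the expectation in (7).
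2. Compose it with the projection on the first $k$ coordinates. The expectation converges as $k\to\infty$, by dominated convergence.
3. On $\mathbb R^k$, cut it off smoothly between the cubes $[-M,M]^k$ and $(-2M,2M)^k$, and extend it periodically. The gradient stays uniformly bounded, so the expectation converges as $M\to\infty$.
4. Take Fejér means, which converge uniformly together with their gradients. From each mean $\varphi$ subtract $\varphi(0)+\sum_i\partial_i\varphi(0)\sin h_i$, which tends to zero in the same sense.

### B.3 The lower bound

Fix $\mathbf a$ with $\mathbf c^T\mathbf a\ne0$, and $\varepsilon>0$. Choose $\varphi$ as in B.2, with corresponding $g$, such that

$$J:=\operatorname{Var}\big(\mathbf a^TF-\varphi(\kappa)\big)+E\|\nabla\varphi(\kappa)\|^2<\mathbf a^T\mathcal I\mathbf a+\varepsilon .$$

We may assume $J>0$, by rescaling $\varphi$ slightly if necessary. For small $\delta$, consider

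$$\boldsymbol\theta_\delta=\boldsymbol\theta_0+\delta\mathbf a,\qquad G_\delta=(1-\delta g)\,G_0 .$$

This is a probability law, because $g$ is bounded and $Eg(\eta)=\varphi(0)=0$. For $\delta=O(T^{-1/2})$, the pair lies in some $\mathcal N_T(R)$.

In the ideal model, the $\mathbf x(t)$ are i.i.d. with pdf proportional to $p\,e^{\delta\mathbf a^TF}(1-\delta\varphi(\kappa))$. Put $h_z=\kappa(\mathbf x(t))$ if $z=z(t)$, and $h_z=0$ for unobserved labels. Given the sample, the variables $\eta_z=w_z-h_z$ are independent, with densities

$$\frac{1-\delta g(h_z+\eta)}{1-\delta\varphi(h_z)}$$

relative to $G_0$. By (B.1), their means are

$$m_z=-\delta\,\nabla\varphi(h_z)\big/\big(1-\delta\varphi(h_z)\big).$$

Define a *surrogate model* in which the sample has the same law, but the $\eta_z$ are conditionally independent gaussians with means $m_z$ and identity covariance.

*A linear estimator has almost the same law in both models.* Given the sample, $\mathbf c^T\hat{\boldsymbol\theta}$ is a constant plus $\sum_z\langle\eta_z,b_z\rangle$. If all $b_z$ vanish there is nothing to prove. Otherwise rescale so that $\sum_z\|b_z\|^2=1$.

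Let $\chi_z$ and $\tilde\chi_z$ be the characteristic functions of $\langle\eta_z,b_z\rangle$ in the two models. They have the same value and the same first derivative at zero. Both densities of $\eta_z$ are $1+O(\delta)$ in $L^2(G_0)$, so the Cauchy–Schwarz inequality gives $|\chi_z''-\tilde\chi_z''|\le K|\delta|\,\|b_z\|^2$, with $K$ depending only on $g$. Hence

$$\Big|\prod_z\chi_z(s)-\prod_z\tilde\chi_z(s)\Big|\le\sum_z|\chi_z(s)-\tilde\chi_z(s)|\le K|\delta|s^2 .$$

The surrogate law is normal with variance one. By Esseen's smoothing inequality, the two distribution functions differ by $O(|\delta|M^2+1/M)$ for any $M>0$, and hence by $O(|\delta|^{1/3})$. This bound is uniform in the sample, the estimator and $N$. The loss, as a function of the estimate, has total variation at most $2\sup\rho$. So the risks in the two models differ by $o(1)$.

*The surrogate model has Fisher information $J$.* For unobserved labels we have $m_z=0$, because $\nabla\varphi(0)=0$. The corresponding $w_z$, and the labels themselves, are therefore independent randomization whose law does not depend on $\delta$.

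What remains is $T$ i.i.d. pairs $(\mathbf x,\eta)$. Their density is smooth in $\delta$ with continuous Fisher information, so the model is differentiable in quadratic mean. Its score at zero is

$$\mathbf a^TF-\varphi(\kappa)-E\{\mathbf a^TF-\varphi(\kappa)\}-\langle\eta,\nabla\varphi(\kappa)\rangle ,$$

which has variance $J$.

The Hájek–Le Cam local asymptotic minimax theorem [20, Theorem 8.11] states that, in such a model, every estimator of $\mathbf c^T\boldsymbol\theta_\delta$ has local minimax risk at least $E\rho(|\mathbf c^T\mathbf a|J^{-1/2}|\zeta|)$. Randomized estimators are included, since a uniform variable can be appended to each observation. Letting $\varepsilon\to0$ and maximizing over $\mathbf a$ proves the lower bound.

### B.4 Attainment

**Lemma** *Let $\Psi(\mathbf x,w)\in L^2(P_0)$ be vector-valued, with $E_0\{\Psi g(w)\}=0$ for all trigonometric polynomials $g$. Along any sequence in $\mathcal N_T(R)$, the law of the $T$ observed pairs is contiguous to $P_0^{\otimes T}$, and*

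$$\frac1{\sqrt T}\sum_t\Psi(\mathbf x(t),w_{z(t)})-\sqrt T\,E_0\{\Psi F^T\}(\boldsymbol\theta-\boldsymbol\theta_0)\ \to\ N(\mathbf 0,E_0\{\Psi\Psi^T\})$$

*in law.*

*Proof.* Trigonometric polynomials are dense in $L^2$ of any law of $w$, so $E_0\{\Psi\mid w\}=0$. Put $\boldsymbol\tau_T=\sqrt T(\boldsymbol\theta-\boldsymbol\theta_0)$ and $g_T=\sqrt T(dG/dG_0-1)$. Let $s_T$ be $\boldsymbol\tau_T^TF+g_T$, centred under $P_0$.

Since $|g_T|\le R$ and $F$ has exponential moments, Taylor expansion gives the log-likelihood ratio as

$$T^{-1/2}\sum_ts_T(\mathbf x(t),w_{z(t)})-\tfrac12E_0s_T^2+o_P(1).$$

Moreover, $E_0\{\Psi s_T\}=E_0\{\Psi F^T\}\boldsymbol\tau_T$. Along any subsequence on which $\boldsymbol\tau_T$ and $E_0s_T^2$ converge, Lindeberg's theorem gives joint asymptotic normality under $P_0$. Le Cam's first and third lemmas [20, Chapter 6] give the claims. ∎

Let $\Gamma$ be the closure of the set of pairs $(\varphi(\kappa),\nabla\varphi(\kappa))$ in $L^2(p)\oplus L^2(p;\ell^2)$. Let $(u_j,\beta_j)$ be the orthogonal projection of $(F_j,0)$ on $\Gamma$. By (7), $\mathcal I$ is the Gram matrix of the residuals $(F_j-u_j,-\beta_j)$. Define

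$$\Psi_j(\mathbf x,w)=F_j(\mathbf x)-u_j(\mathbf x)-\langle w-\kappa(\mathbf x),\beta_j(\mathbf x)\rangle .$$

Composing $\varphi$ with the projection on the closed span of $\kappa(D)$ shows that $\beta_j$ takes values in that span. So $\Psi$ depends on $w$ only through the offset.

By (B.1) and orthogonality,

$$E_0\{\Psi_jg(w)\}=E\{(F_j-u_j)\varphi(\kappa)-\langle\beta_j,\nabla\varphi(\kappa)\rangle\}=0 .$$

Also $E_0\{\Psi\Psi^T\}=E_0\{\Psi F^T\}=\mathcal I$. By the lemma, the linear estimator

$$\hat{\boldsymbol\theta}=\boldsymbol\theta_0+\mathcal I^{-1}\frac1T\sum_t\Psi(\mathbf x(t),w_{z(t)})$$

has asymptotic variance $\mathcal I^{-1}$. ∎

## C Proof of Theorem 3

Write $\kappa'$ for the Jacobian of $\kappa$, so that $\Sigma=\kappa'^T\kappa'$. Completeness provides smooth compactly supported cutoffs $0\le\chi_k\le1$ that tend to one pointwise, with $\nabla\chi_k^T\Sigma^{-1}\nabla\chi_k\to0$ uniformly.

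*Proof of (8).* Given $\varphi$, put $u=\varphi\circ\kappa$. Then $\nabla u^T\Sigma^{-1}\nabla u$ is the squared norm of the projection of $\nabla\varphi$ on the range of $\kappa'$. So (7) is at least the right-hand side of (8).

Conversely, by the cutoffs and mollification, it suffices to consider $u\in C_c^\infty(D)$. Let $U$ be a relatively compact open neighbourhood of its support. Consider the map $(\mathbf x,\nu)\mapsto\kappa(\mathbf x)+\nu$, for $\mathbf x\in U$ and $\nu$ orthogonal to the range of $\kappa'(\mathbf x)$ with $\|\nu\|<2\varepsilon$. For small $\varepsilon$, the tubular neighbourhood theorem shows that this is a diffeomorphism onto an open set, and its inverse has bounded derivative. Since $\kappa$ is an embedding, we can also require that $\kappa(D\setminus U)$ be at distance more than $2\varepsilon$ from $\kappa(\operatorname{supp}u)$.

On the tube, set

$$\varphi(\kappa(\mathbf x)+\nu)=u(\mathbf x)\,\chi(\|\nu\|^2/\varepsilon^2),$$

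where $\chi$ is smooth, equals one near zero, and vanishes on $[1,\infty)$. Set $\varphi=0$ elsewhere. This function is admissible in (7), with $\varphi(\kappa)=u$ and $\nabla\varphi(\kappa)=\kappa'\Sigma^{-1}\nabla u$. This proves (8).

*The variance of score matching.* Put $\mathbf v_j=\Sigma^{-1}\nabla F_j$. Setting the gradient of the sample average of (2) to zero gives

$$\hat{\boldsymbol\theta}=\boldsymbol\theta_0-\hat{\mathbf A}^{-1}\frac1T\sum_t\Psi(\mathbf x(t),w_{z(t)}),\qquad \Psi_j=LF_j+\langle w,\kappa'\mathbf v_j\rangle ,$$

where $\hat{\mathbf A}$ is the sample version of $\mathbf A$. Since $\|\kappa\|$ is constant, $\kappa$ is orthogonal to the range of $\kappa'$, and $w$ may be replaced by $\eta$ here. Thus $E_0\{\Psi\Psi^T\}=\mathbf B+\mathbf A$.

Partial integration against the cutoffs gives $E\{u\,LF_j\}=-E\{\nabla u^T\mathbf v_j\}$ whenever $E\{u^2+\nabla u^T\Sigma^{-1}\nabla u\}$ is finite. Taking $u=\varphi\circ\kappa$ and using (B.1) gives $E_0\{\Psi g(w)\}=0$. Taking $u=F_k$ gives $E_0\{\Psi F^T\}=-\mathbf A$.

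By contiguity, $\hat{\mathbf A}\to\mathbf A$ in probability. The lemma of B.4 now gives the asymptotic variance $\mathbf A^{-1}(\mathbf A+\mathbf B)\mathbf A^{-1}=\mathbf A^{-1}+\mathbf V_0$.

*Proof of (9).* Score matching is linear, so Theorem 2 gives $V\le\mathbf c^T(\mathbf A^{-1}+\mathbf V_0)\mathbf c$ for every $\mathbf c\neq\mathbf 0$. Hence $\mathcal I$ is invertible and the upper bound holds. For the lower bound, take $u=\text{const.}+\mathbf b^TF$ in (8):

$$\mathbf a^T\mathcal I\mathbf a\le\min_{\mathbf b}\big\{(\mathbf a-\mathbf b)^T\mathbf C(\mathbf a-\mathbf b)+\mathbf b^T\mathbf A\mathbf b\big\}=\mathbf a^T(\mathbf A^{-1}+\mathbf C^{-1})^{-1}\mathbf a .\qquad∎$$

## D Proof of Theorem 4

### D.1 The lower bounds

Let $h=1/(2r+1)$, and let $\nu$ be the uniform law on the grid $\{0,h,\dots,1\}$. For a measure $\gamma$ on the grid, write $\hat\gamma(j)=\int e^{js}\gamma(ds)$. We first construct a signed measure $\gamma$ with

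$$\hat\gamma(j)=0,\qquad \hat\gamma'(j)=\hat\nu(j),\qquad j=0,\dots,r.\tag{D.1}$$

Let $\Lambda_j$ be the Lagrange polynomials for the nodes $y_j=e^{jh}$, $0\le j\le r$. Put

$$H(y)=\sum_{j=0}^r\frac{\hat\nu(j)}{hy_j}\,(y-y_j)\Lambda_j(y)^2 .$$

This polynomial has degree at most $2r+1$. Let $\gamma(\{ih\})$ be its $i$-th coefficient. Then $\hat\gamma(u)=H(e^{uh})$, and (D.1) follows.

Since $1\le y_j<2$ and $|y_i-y_j|\ge h|i-j|$, the absolute values of the coefficients of $\Lambda_j$ sum to at most

$$\frac{3^r}{h^r\,j!\,(r-j)!}\le(18e)^r .$$

Together with $\hat\nu(j)\le e^r$, this gives $\|\gamma\|_1\le e^{Cr}$. Also $\|\gamma\|_1\ge\hat\gamma'(0)=1$. Put $\varepsilon=1/((2r+2)\|\gamma\|_1)\le1/4$. Then $\nu_t=\nu+t\gamma$ is a probability law for $|t|\le\varepsilon$. By (D.1),

$$\int(s-t)^ie^{js}\,\nu_t(ds)\quad\text{does not depend on }t,\qquad i\le1,\ j\le r.\tag{D.2}$$

For $\theta=\pm\varepsilon$, define a prior on offsets as follows. Start from independent values $s(\boldsymbol\xi)\sim\nu_{\theta F(\boldsymbol\xi)}$, $\boldsymbol\xi\in D$. Reweight their joint law by $(\sum_{\boldsymbol\xi}e^{s(\boldsymbol\xi)})^T$, and set $f=s-\theta F-\frac12$. Then $|f|\le1$, and the model pdf is proportional to $e^s$.

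The reweighting cancels the normalization constant. If $\boldsymbol\xi$ occurs $m_{\boldsymbol\xi}$ times in the sample, the joint law of $s$ and the sample is proportional to

$$\prod_{\boldsymbol\xi}e^{m_{\boldsymbol\xi}s(\boldsymbol\xi)}\,\nu_{\theta F(\boldsymbol\xi)}(ds(\boldsymbol\xi)).\tag{D.3}$$

Let $\mathcal M$ be the event that all $m_{\boldsymbol\xi}\le r$. Every state has probability at most $3/|D|$, so under either prior

$$P(\mathcal M^c)\le\binom T{r+1}(3/|D|)^r\le\tfrac12 .$$

By (D.2) and (D.3), the law of the sample given $\mathcal M$ is the same for both values of $\theta$. So is the conditional mean of $f$ given any sample in $\mathcal M$. For a linear estimator, the conditional mean $\bar\theta$ of $\hat\theta$ given such a sample is therefore also the same. Jensen's inequality gives

$$\operatorname{err}(\hat\theta)\ge\frac12\sum_{\theta=\pm\varepsilon}\frac12E\{|\bar\theta-\theta|\mid\mathcal M\}\ge\frac\varepsilon2 .$$

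This proves (i) for linear estimators.

For polynomials of degree $d$, let $\nu$ be uniform on $(r+1)(d+1)$ equally spaced points of $[0,1]$. By Hermite interpolation, there is a unique signed measure $\nu_t$ on this grid such that $\hat\nu_t(u)-e^{tu}\hat\nu(u)$ vanishes to order $d+1$ at $u=0,\dots,r$. It has mass one, is continuous in $t$, and equals $\nu$ at $t=0$. So it is a probability law for $|t|$ at most some $\varepsilon(r,d)\in(0,1/4]$.

Now (D.2) holds for all $i\le d$. By (D.3), the values $f(\boldsymbol\xi)$ are independent given the sample. Hence every polynomial of degree $d$ in $f$ has the same conditional mean under both priors, for every sample in $\mathcal M$. The rest of the argument is unchanged.

The lower bound in (ii) follows by taking $r=\lceil1/\delta\rceil$, for which $(1-\delta)(r+1)<r$.

### D.2 The upper bounds

Let $P$ be the model pdf, and write $N=2^n$. The numbers $NP(\boldsymbol\xi)$ lie in $[e^{-4},e^4]$, and

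$$\theta=\frac1N\sum_{\boldsymbol\xi}\xi_1\log(NP(\boldsymbol\xi))-\frac1N\sum_{\boldsymbol\xi}\xi_1f(\boldsymbol\xi).$$

The second term is a known linear function of $f$. It remains to estimate the first from the sample alone.

Let $r=\lceil1/\delta\rceil-1$. On $[e^{-4},e^4]$, the logarithm differs by at most $Ce^{-cr}$ from its Taylor polynomial of degree $r$ at $e^4$. The constant term of that polynomial contributes nothing to the sum. For $1\le j\le r$, the sum $N^{j-1}\sum_{\boldsymbol\xi}\xi_1P(\boldsymbol\xi)^j$ is estimated without bias by the U-statistic with kernel

$$N^{j-1}x_1(1)\,\mathbf 1\{\mathbf x(1)=\dots=\mathbf x(j)\}.$$

Given $i$ of its arguments, the conditional mean of this kernel has second moment $O(N^{i-1})$. By Hoeffding's variance formula, the U-statistic has variance $O(\sum_{i=1}^jN^{i-1}/T^i)$. This tends to zero because $\delta r<1$, which proves the upper bound in (ii).

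For (iii), only the term $i=1$ in (3) depends on $\theta$. Let $\tilde J$ be its sample average and $J$ its expectation. The difference $J(\theta')-J(\theta)$ is the mean squared difference between the conditional probabilities of $x_1=1$ given the other variables, under $\theta'$ and under $\theta$. Their log-odds are bounded by $4$ in absolute value and differ by $2(\theta'-\theta)$. So $J(\theta')-J(\theta)\ge c(\theta'-\theta)^2$.

Put $\Delta=\tilde J-J$. Since $\tilde J(\hat\theta)\le\tilde J(\theta)$, we obtain

$$c\,|\hat\theta-\theta|\le\sup_{[-1,1]}|\Delta'|\le|\Delta'(0)|+\int_{-1}^1|\Delta''(u)|\,du .$$

At each point, $\Delta'$ and $\Delta''$ are centred averages of $T$ independent, uniformly bounded terms. The right-hand side therefore has expectation at most $C/\sqrt T$. ∎
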